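\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\oa}{\overline{a}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oc}{\overline{c}}
\newcommand{\Jd}{J_{\rm det}}

\title[A sharp lower bound in two-sided singular control]{A sharp lower bound in two-sided singular control of spectrally negative L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Baurdoux and Yamazaki showed that a double barrier strategy solves the discounted two-sided singular control problem for a spectrally negative L\'evy process with finite mean and a convex running cost. In their setting, we prove a sharp lower bound on the optimal cost, measured in excess of the frictionless cost. The benchmark is the best strategy that keeps a lower barrier and pushes down at a constant rate; its cost is explicit in the Laplace exponent. For initial states below an explicit level, we show that the worst-case ratio of the benchmark to the optimal cost is determined by Brownian motion with drift. Allowing arbitrary deterministic downward controls does not reduce it. The worst-case ratio is finite for piecewise linear and piecewise quadratic costs, and lies between $2.28$ and $2.34$ for a symmetric quadratic cost. The bound also locates the optimal lower barrier without the scale function. With positive jumps the ratio is unbounded.
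\\
\noindent \small{AMS 2020 Subject Classifications: 60G51, 93E20, 90B05}
\end{abstract}

\maketitle

\section{Introduction}

We study a controller who may push a stochastic process up or down, at unit costs $C_U$ and $C_D$, and who pays a running cost $f$ of the resulting position. All costs are discounted at rate $q$. This is a basic model for inventories and cash balances. It was solved for Brownian motion by Harrison and Taksar \cite{HT} and for spectrally negative L\'evy processes by Baurdoux and Yamazaki \cite{BY}. In both cases, for convex $f$, it is optimal to reflect the process at two barriers $a^*<b^*$. Mordecki and Oli\'u \cite{MO} have since established the optimality of reflection for processes with jumps of both signs. For the one-sided problem, see \cite{Y,NY}.

These solutions are implicit. In \cite{BY} the barriers solve a tangency problem for the scale function, which in general is known only through its Laplace transform. The explicit information obtained there on the lower barrier is an inclusion $\ua\le a^*<\oa$. Here $\ua$ is the optimal barrier when downward control is forbidden, and $\oa$ minimizes $\tilde f(x)=f(x)+C_Uqx$. Neither level depends on $C_D$. With $F=\tilde f-\tilde f(\oa)$, the number $c^*=F(a^*)$ is the optimal cost rate, in excess of the frictionless one, from any state below $a^*$. The inclusion gives no positive lower bound on it.

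This paper determines how far $c^*$ can fall below the cost that is attainable with no upper barrier. Let $\psi$ be the Laplace exponent, $\Phi(q)$ its right inverse at $q$, and $\ee_\theta$ an exponential variable with rate $\theta$. The best combination of a lower barrier and a constant downward rate costs
\[
\oc=\inf_{\theta\ge\Phi(q)}\Big\{(C_U+C_D)\frac{\psi(\theta)-q}{\theta}+\min_{a\in\R}\E[F(a+\ee_\theta)]\Big\}
\]
from low initial states. Under the standing assumptions of \cite{BY}, we prove that
\begin{equation}\label{intro}
\oc/\Lambda(F)\le c^*\le\oc .
\end{equation}
The constant $\Lambda(F)\in[1,\infty]$ is defined by an elementary Brownian problem, depends on $F$ alone, and is the best possible. It is finite for both families of examples in \cite{BY}. For $f(x)=\alpha x^2$ it is less than $2.34$, so that \eqref{intro} determines $\oa-a^*$ within a factor $1.53$ for every process, discount rate and pair of controlling costs.

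Strategies that combine a constant flow with one barrier are known in dual sourcing as tailored base-surge policies; see \cite{AV} for a Brownian analysis and \cite{XG} for asymptotic optimality under long lead times. Worst-case guarantees for static against dynamic policies have been proved for pricing in Markovian service systems \cite{BES,BE}. In fluctuation theory, the scale function can be estimated by the Laplace exponent up to constant factors \cite[Chapters III and VII]{Bertoin}. We know of no earlier result that identifies the worst case over all spectrally negative L\'evy processes for the present problem.

The argument has three parts.
\begin{enumerate}
\item We obtain the upper bound in \eqref{intro} by averaging the inequality that defines $a^*$ over an exponentially distributed band width.
\item Each tangent line of the concave function $(\psi(\theta)-q)/\theta$ defines a Brownian motion, for which the constant rate strategies are at least as expensive as for the L\'evy process. We show that for one tangent, selected by a fixed point argument, the best double barrier strategy is nevertheless at most as expensive. This gives the lower bound.
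\item We show that Brownian motions approach the bound. For convex $f$ they do so even when the constant rate is replaced by an arbitrary deterministic schedule. Thus, for low initial states, $\Lambda(F)$ is exactly the largest factor that can be gained by using feedback in the downward control.
\end{enumerate}

Section \ref{sec_model} sets up the problem and recalls what we need from \cite{BY}. Sections \ref{sec_rate}, \ref{sec_comp} and \ref{sec_sharp} carry out the three parts. Section \ref{sec_ex} computes $\Lambda(F)$ for quadratic and linear costs, and shows that no such bound survives positive jumps. Numerical values are collected in Section \ref{sec_num}.

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The words ``increasing'' and ``decreasing'' are meant strictly. At a kink, a derivative is the right derivative.

\section{Mathematical Formulation}\label{sec_model}

Let $X$ be a spectrally negative L\'evy process that is not the negative of a subordinator, and let $\E_x$ denote expectation given $X_0=x$. Throughout, the mean $\mu=\E_0[X_1]$ is finite. The Laplace exponent is then
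\[
\psi(\theta)=\mu\theta+\frac12\sigma^2\theta^2+\int_{(-\infty,0)}(e^{\theta z}-1-\theta z)\,\nu(\diff z),\qquad\theta\ge0 .
\]
Fix $q>0$ and $C_U,C_D\in\R$ with
\[
K:=C_U+C_D>0 .
\]
A strategy $\pi=(U,D)$ is admissible if $U$ and $D$ are nondecreasing, right-continuous and adapted to the filtration of $X$, with $U_{0-}=D_{0-}=0$ and $\E_x\int_{[0,\infty)}e^{-qt}(\diff U_t+\diff D_t)<\infty$. With $Y=X+U-D$, its cost is
\[
v^\pi(x)=\E_x\Big[\int_0^\infty e^{-qt}f(Y_t)\diff t+\int_{[0,\infty)}e^{-qt}(C_U\diff U_t+C_D\diff D_t)\Big].
\]
The following is Assumption 2.1 of \cite{BY}. It is in force everywhere, whereas convexity of $f$ is assumed only where stated.

\begin{assump}\label{ass}
The function $f$ is continuous, piecewise continuously differentiable and of polynomial growth. For some $\oa\in\R$, the function $\tilde f(x):=f(x)+C_Uqx$ is decreasing and convex on $(-\infty,\oa)$ and increasing on $(\oa,\infty)$. Moreover, $\liminf_{x\to\infty}\tilde f'(x)>0$.
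\end{assump}

Put $F:=\tilde f-\tilde f(\oa)\ge0$, and note that $F(x)\to\infty$ as $|x|\to\infty$. Since
\[
\E_x\int_0^\infty qe^{-qt}Y_t\,\diff t=x+\frac\mu q+\E_x\int_{[0,\infty)}e^{-qt}(\diff U_t-\diff D_t),
\]
we have $qv^\pi(x)=\tilde f(\oa)-C_U(qx+\mu)+J^\pi(x)$, where
\begin{equation}\label{J}
J^\pi(x):=q\,\E_x\Big[\int_0^\infty e^{-qt}F(Y_t)\diff t+K\int_{[0,\infty)}e^{-qt}\diff D_t\Big].
\end{equation}
The term $\tilde f(\oa)-C_U(qx+\mu)$ does not depend on $\pi$. It is the frictionless cost rate, which corresponds to holding the state at $\oa$ when $K=0$. We therefore compare strategies through the excess cost $J^\pi$. Let $J(x)$ be its infimum over all admissible strategies, and $\Jd(x)$ its infimum over those with deterministic $D$.

Let $\theta>0$. The function $a\mapsto\int_a^\infty e^{-\theta y}F'(y)\diff y$ increases from $-\infty$ on $(-\infty,\oa)$ and is positive on $[\oa,\infty)$. It thus has a unique zero $a_\theta<\oa$. Because
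\[
\frac{\diff}{\diff a}\E[F(a+\ee_\theta)]=\E[F'(a+\ee_\theta)]=\theta\big(\E[F(a+\ee_\theta)]-F(a)\big),
\]
we obtain
\begin{equation}\label{m}
m(\theta):=\min_{a\in\R}\E[F(a+\ee_\theta)]=\E[F(a_\theta+\ee_\theta)]=F(a_\theta).
\end{equation}

\begin{remark}\label{rem_m}
The function $m$ is nonincreasing, since contracting $a+\ee_\theta$ towards $\oa$ raises the rate and lowers $F$. Also $m(0+)=\infty$. Indeed, if $\ell_M$ is the length of the interval $\{F\le M\}$, then $m(\theta)\ge M(1-\theta\ell_M)$ for every $M>0$.
\end{remark}

\subsection{Scale functions and the optimal barriers}
Let $\Phi=\Phi(q)$ be the positive root of $\psi=q$, and define
\[
\phi(\theta):=\frac{\psi(\theta)-q}{\theta},\qquad\theta>0 .
\]
The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$ and is continuous and increasing on $[0,\infty)$. Its Stieltjes measure $W(\diff z)=W(0)\delta_0(\diff z)+W'(z)\diff z$ satisfies
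\begin{equation}\label{LT}
\int_{[0,\infty)}e^{-\theta z}W(\diff z)=\frac1{\phi(\theta)},\qquad\theta>\Phi .
\end{equation}
We use two standard facts; see \cite[Chapter 8]{Kyprianou}. First, $W$ is log-concave on $(0,\infty)$, so that $n:=W'/W$ is nonincreasing. Second, $X_t-\inf_{s\le t}X_s$, evaluated at an independent exponential time with rate $q$, has the law of $\ee_\Phi$.

For a continuous function $h$ that vanishes on a left half-line, write
\[
(h*\diff W)(x):=\int_{[0,\infty)}h(x-z)W(\diff z).
\]
If $h$ is locally absolutely continuous, this equals $\int_{-\infty}^xW(x-y)h'(y)\diff y$.

\begin{lemma}\label{lem_phi}
The function $\phi$ is smooth and concave, with $\phi'>0$ and $\phi(\Phi)=0$. For each $s>0$ there is a positive Radon measure $k_s$ on $[0,\infty)$ such that
\begin{equation}\label{k}
\phi(\theta)=\phi(s)+(\theta-s)\int_{[0,\infty)}e^{-\theta r}k_s(\diff r),\qquad\theta>0 .
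\end{equation}
\end{lemma}

\begin{proof}
Let $N(t):=q+\nu(-\infty,-t)$. Integration by parts gives
\[
\phi(\theta)-\phi(s)=\frac{\sigma^2}2(\theta-s)+\int_0^\infty(e^{-st}-e^{-\theta t})N(t)\diff t .
\]
Hence $\phi'(\theta)=\sigma^2/2+\int_0^\infty te^{-\theta t}N(t)\diff t$ is positive and decreasing. Moreover, $e^{-st}-e^{-\theta t}=(\theta-s)\int_0^te^{-\theta r}e^{-s(t-r)}\diff r$. So \eqref{k} holds with
\[
k_s(\diff r)=\frac{\sigma^2}2\delta_0(\diff r)+\Big(\int_r^\infty e^{-s(t-r)}N(t)\diff t\Big)\diff r.\qedhere
\]
\end{proof}

Set $\ua:=a_\Phi$ and $\Gamma(a,b):=K+\int_a^bW(b-y)F'(y)\diff y$. The next statement collects Lemma 3.3, Theorems 4.2, 5.1 and 5.2, and formulas (4.2) and (4.4) of \cite{BY}.

\begin{theorem}[Baurdoux and Yamazaki]\label{thm_BY}
There is a level $a^*\in[\ua,\oa)$ such that $\Gamma(a^*,b)\ge0$ for all $b\ge a^*$ and one of the following holds.
\begin{description}
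\item[Case 1] $\Gamma(a^*,b^*)=0$ for some $b^*\in(a^*,\infty)$.
\item[Case 2] $a^*=\ua$; we then put $b^*=\infty$.
\end{description}
If $f$ is convex, then reflection at $a^*$ and $b^*$ is optimal, and $J(x)\ge F(a^*)$ for all $x$, with equality for $x\le a^*$.
\end{theorem}

From now on,
\[
c^*:=F(a^*),\qquad G(x):=(c^*-F(x))1_{\{x\ge a^*\}} .
\]
The function $G$ is continuous. It is increasing and concave on $[a^*,\oa]$ and decreasing on $[\oa,\infty)$. Since $G*\diff W=K-\Gamma(a^*,\cdot)$ on $[a^*,\infty)$, Theorem \ref{thm_BY} says that
\begin{equation}\label{GW}
G*\diff W\le K,\qquad\text{and}\qquad(G*\diff W)(b^*)=K\ \text{ in Case 1}.
\end{equation}

\section{The constant rate strategies}\label{sec_rate}

For $\theta\ge\Phi$ and an initial state $x$, let $\pi_\theta$ be the strategy with
\[
D_t=(x-a_\theta)^++\phi(\theta)t
\]
in which $U$ reflects the process upwards at $a_\theta$. It is admissible because $X$ has a finite mean.

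\begin{lemma}\label{lem_rate}
We have $J^{\pi_\theta}(x)=K\phi(\theta)+m(\theta)+qK(x-a_\theta)^+$.
\end{lemma}

\begin{proof}
The Laplace exponent of $X_t-\phi(\theta)t$ takes the value $q$ at $\theta$. The controlled process is this L\'evy process, started from $a_\theta$ and reflected there. At an independent exponential time with rate $q$ it therefore has the law of $a_\theta+\ee_\theta$. Now use \eqref{J} and \eqref{m}.
\end{proof}

This leads us to define
\begin{equation}\label{cbar}
\oc:=\inf_{\theta\ge\Phi}\{K\phi(\theta)+m(\theta)\},
\end{equation}
and to let $\hat a\le\oa$ be the solution of $F(\hat a)=\oc$. Neither quantity involves the scale function.

\begin{lemma}\label{lem_band}
For all $a<b$, we have $\int_{[0,b-a]}(c^*-F(b-z))W(\diff z)\le K$.
\end{lemma}

\begin{proof}
This is trivial if $F\ge c^*$ on $[a,b]$. Otherwise $F(y)<c^*$ for some $y\in[a,b]$, and then $F\le c^*$ on $[a^*,y]$. Since also $F\ge c^*$ to the left of $a^*$, we have $(c^*-F)1_{[a,\infty)}\le G$, whether $a\le a^*$ or $a>a^*$. The claim follows from \eqref{GW}.
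\end{proof}

\begin{proposition}\label{prop_upper}
We have $c^*\le\oc$, with equality in Case 2. Consequently $\ua\le\hat a\le a^*$. Moreover,
\begin{equation}\label{Jdet}
\Jd(x)\le\inf_{\theta\ge\Phi}J^{\pi_\theta}(x)\le\oc+qK(x-\hat a)^+,\qquad x\in\R .
\end{equation}
\end{proposition}

\begin{proof}
Let $\theta>\Phi$. Take $(a,b)=(a_\theta,a_\theta+h)$ in Lemma \ref{lem_band} and integrate over $h>0$ against $\theta e^{-\theta h}\diff h$. By \eqref{LT}, this gives $(c^*-m(\theta))/\phi(\theta)\le K$. For $\theta=\Phi$ we have $c^*\le F(\ua)=m(\Phi)$. Hence $c^*\le\oc\le F(\ua)$, which proves the first two assertions.

Along a minimizing sequence $(\theta_j)$ in \eqref{cbar} we have $\limsup_jF(a_{\theta_j})\le\oc$, and so $\liminf_ja_{\theta_j}\ge\hat a$. Lemma \ref{lem_rate} now gives \eqref{Jdet}.
\end{proof}

\section{Comparison with Brownian motion}\label{sec_comp}

For $\kappa>0$ and $\gamma\in\R$, define
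\begin{align}
c_B(\kappa,\gamma)&:=\inf_{a<b}\ \frac{\kappa+\int_a^bF(y)e^{\gamma(b-y)}\diff y}{\int_a^be^{\gamma(b-y)}\diff y},\label{cB}\\
\oc_B(\kappa,\gamma)&:=\inf_{\theta\ge\gamma,\ \theta>0}\{\kappa(\theta-\gamma)+m(\theta)\},\label{cbarB}
\end{align}
and let
\begin{equation}\label{Lambda}
\Lambda(F):=\sup_{\kappa>0,\ \gamma\in\R}\frac{\oc_B(\kappa,\gamma)}{c_B(\kappa,\gamma)},
\end{equation}
which may be infinite. To interpret these, consider the Brownian motion with Laplace exponent $(\kappa/K)\theta(\theta-\gamma)$. Then $c_B$ is its least long-run average cost among double barrier strategies, and $\oc_B$ is the least among constant rate strategies. Only the formulas will be used.

For $s\ge\Phi$, the tangent line to $K\phi$ at $s$ is $\theta\mapsto\kappa_s(\theta-\gamma_s)$, where
\[
\kappa_s:=K\phi'(s),\qquad\gamma_s:=s-\phi(s)/\phi'(s).
\]
By concavity,
\begin{equation}\label{tangent}
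K\phi(\theta)\le\kappa_s(\theta-\gamma_s),\qquad\theta>0 .
\end{equation}
Taking $\theta=\Phi$ shows that $\gamma_s\le\Phi=\gamma_\Phi$.

\begin{theorem}[Comparison]\label{thm_comp}
There exists $s\ge\Phi$ such that
\[
c_B(\kappa_s,\gamma_s)\le c^*\le\oc\le\oc_B(\kappa_s,\gamma_s).
\]
\end{theorem}

Combining this with \eqref{Lambda}, Theorem \ref{thm_BY} and \eqref{Jdet} gives the lower bound at once.

\begin{theorem}[Lower bound]\label{thm_main}
We have $\oc/\Lambda(F)\le F(a^*)\le\oc$. If $f$ is convex, then every admissible strategy satisfies $J^\pi(x)\ge\oc/\Lambda(F)$ for all $x\in\R$, and
\[
\Jd(x)\le\Lambda(F)J(x)+qK(x-\hat a)^+,\qquad x\in\R .
\]
\end{theorem}

The substance of Theorem \ref{thm_comp} is its first inequality in Case 1. We prepare for it with three lemmas. In Subsections \ref{sub_select} and \ref{sub_sign} we assume Case 1 and write $(a,b)$ for $(a^*,b^*)$.

\subsection{Selection of the tangent}\label{sub_select}
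For $\gamma\in\R$, let
\[
g_\gamma(x):=\int_0^\infty e^{\gamma t}G(x-t)\diff t .
\]
This function is $C^1$ and vanishes on $(-\infty,a]$. For $x\ge a$,
\begin{equation}\label{gprime}
g_\gamma'(x)=\gamma g_\gamma(x)+G(x)=e^{\gamma x}\int_a^xe^{-\gamma y}G'(y)\diff y .
\end{equation}
The last integral increases up to $\oa$ and decreases afterwards. Hence there is $b_\gamma\in(\oa,\infty]$ such that $g_\gamma'>0$ on $(a,b_\gamma)$ and $g_\gamma'<0$ on $(b_\gamma,\infty)$. Define
\[
u_\gamma(x):=g_\gamma(x\wedge b_\gamma)=\int_{-\infty}^x(g_\gamma'(y))^+\diff y .
\]
It plays the role of the derivative of the Brownian value function. It is $C^1$, nondecreasing and positive on $(a,\infty)$, and
\begin{equation}\label{ode}
u_\gamma'(x)-\gamma u_\gamma(x)=G(x\wedge b_\gamma)\ge G(x),\qquad x\in\R .
\end{equation}
As $G$ is positive and concave on $(a,\oa]$, it is log-concave there. So for each $t\ge0$ the ratio $G(x-t)/G(x)$ is nondecreasing in $x\in(a,\oa]$. It follows that
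\begin{equation}\label{ratio}
u_\gamma/G\ \text{ is nondecreasing on }(a,\oa],\ \text{ and tends to $0$ at $a$.}
\end{equation}

Let $A_\gamma:=u_\gamma*\diff W$. Then $A_\gamma'=u_\gamma'*\diff W$ and $A_\gamma(b)>0$. Put
\[
\Theta(\gamma):=A_\gamma'(b)/A_\gamma(b).
\]
Convolving \eqref{ode} with $\diff W$ and using \eqref{GW}, we get
\begin{equation}\label{ThetaK}
(\Theta(\gamma)-\gamma)A_\gamma(b)\ge K .
\end{equation}

\begin{lemma}\label{lem_fix}
There exists $s>\Phi$ such that $\Theta(\gamma_s)=s$.
\end{lemma}

\begin{proof}
Since $(g_\gamma'(x))^+$ is jointly continuous in $(\gamma,x)$, the function $s\mapsto\Theta(\gamma_s)-s$ is continuous on $[\Phi,\infty)$. It is positive at $\Phi$, by \eqref{ThetaK} and $\gamma_\Phi=\Phi$. It therefore suffices to bound $\Theta(\gamma)$ from above, uniformly in $\gamma\le\Phi$.

Fix $\varepsilon>0$ with $y_1:=a+2\varepsilon<\oa\wedge b$. By \eqref{gprime} and the concavity and monotonicity of $G$ on $[a,y_1]$,
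\[
\frac{u_\gamma'(y_1)}{u_\gamma(y_1)}\le\frac{G'(a)\int_0^{2\varepsilon}e^{\gamma t}\diff t}{G(a+\varepsilon)\int_0^\varepsilon e^{\gamma t}\diff t}\le\frac{G'(a)(1+e^{\Phi\varepsilon})}{G(a+\varepsilon)}=:M .
\]
For $x\ge y_1$ we have $G(x\wedge b_\gamma)/u_\gamma(x)\le G(y_1)/u_\gamma(y_1)$. On $[y_1,\oa]$ this is \eqref{ratio}, and for $x>\oa$ the left side is at most $G(\oa)/u_\gamma(\oa)$. Thus $u_\gamma'\le Mu_\gamma$ on $[y_1,\infty)$ by \eqref{ode}. Recalling that $A_\gamma(b)=\int_a^bu_\gamma'(y)W(b-y)\diff y$, we conclude that
\[
A_\gamma'(b)=\int_{[0,b-y_1]}u_\gamma'(b-z)W(\diff z)+\int_a^{y_1}u_\gamma'(y)W'(b-y)\diff y\le\big(M+n(b-y_1)\big)A_\gamma(b).\qedhere
\]
\end{proof}

\subsection{A single crossing property}\label{sub_sign}
Fix $s$ as in Lemma \ref{lem_fix}, and abbreviate $\gamma=\gamma_s$, $u=u_\gamma$ and $A=A_\gamma$. Note that $s>\gamma$. Let
\[
\zeta:=u'-su,\qquad H:=\zeta*\diff W=A'-sA .
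\]
By the choice of $s$, we have $H(b)=0$. The next lemma is a relative of the closure of monotone hazard rates under convolution \cite{BMP}. That result does not apply directly, because $u$ need not be log-concave.

\begin{lemma}\label{lem_sign}
We have $H\ge0$ on $(-\infty,b]$.
\end{lemma}

\begin{proof}
By \eqref{ode}, $\zeta(x)=G(x\wedge b_\gamma)-(s-\gamma)u(x)$. This is nonincreasing on $[\oa,\infty)$. On $(a,\oa]$ it equals
\[
G(x)\Big[1-(s-\gamma)\frac{u(x)}{G(x)}\Big].
\]
The first factor is positive and increasing. The second is nonincreasing and starts from $1$, by \eqref{ratio}. Once the second factor is nonpositive, the product is nonincreasing. Hence, with $y_0:=\inf\{x>a:\zeta(x)\le0\}>a$, the continuous function $\zeta$ is nonnegative to the left of $y_0$ and nonincreasing to the right of it.

In particular $H\ge0$ to the left of $y_0$, and we may assume that $y_0<b$. Then $\zeta(y_0)=0$, and for $x>y_0$ Fubini's theorem gives
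\[
\frac{H(x)}{W(x-y_0)}=\int_a^{y_0}\zeta(y)\,n(x-y)\frac{W(x-y)}{W(x-y_0)}\diff y-\int_{(y_0,\infty)}\frac{W(x-y)}{W(x-y_0)}\,\diff(-\zeta)(y).
\]
By the log-concavity of $W$, the ratio $W(x-y)/W(x-y_0)$ is nonincreasing in $x$ when $y<y_0$, and nondecreasing in $x$ when $y>y_0$. The function $n$ is nonnegative and nonincreasing. So the right side is nonincreasing on $(y_0,\infty)$. It vanishes at $b$, and is therefore nonnegative on $(y_0,b]$.
\end{proof}

\begin{lemma}\label{lem_key}
We have $u(b)\ge\kappa_s$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{identity}
u(x)=\phi(s)A(x)+\int_{[0,\infty)}H(x-r)k_s(\diff r),\qquad x\in\R .
\end{equation}
Both sides are continuous and vanish on $(-\infty,a]$, and $u$ and $u'$ grow at most exponentially. Write $\widehat u(\theta)=\int_\R e^{-\theta x}u(x)\diff x$ for large $\theta$. By \eqref{LT}, the transforms of $A$ and $H$ are $\widehat u(\theta)/\phi(\theta)$ and $(\theta-s)\widehat u(\theta)/\phi(\theta)$. By \eqref{k}, the right side of \eqref{identity} has transform $\widehat u(\theta)$, which proves the claim.

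Now \eqref{identity}, Lemma \ref{lem_sign} and \eqref{ThetaK} give
\[
u(b)\ge\phi(s)A(b)=\phi'(s)(s-\gamma)A(b)\ge K\phi'(s).\qedhere
\]
\end{proof}

\subsection{Proof of the comparison theorem}

\begin{proof}[Proof of Theorem \ref{thm_comp}]
In Case 1, take $s$ and $\gamma=\gamma_s$ as above, and put $b':=b^*\wedge b_\gamma$. Lemma \ref{lem_key} reads
\[
\int_{a^*}^{b'}(c^*-F(y))e^{\gamma(b'-y)}\diff y\ge\kappa_s .
\]
Using the pair $(a^*,b')$ in \eqref{cB}, we get $c_B(\kappa_s,\gamma_s)\le c^*$. In Case 2, take $s=\Phi$, use the pair $(\ua,b)$ in \eqref{cB} and let $b\to\infty$. This gives $c_B(\kappa_\Phi,\Phi)\le\E[F(\ua+\ee_\Phi)]=c^*$.

The middle inequality is Proposition \ref{prop_upper}. For the last one, let $\theta>0$ with $\theta\ge\gamma_s$. If $\theta\ge\Phi$, then $\kappa_s(\theta-\gamma_s)+m(\theta)\ge\oc$ by \eqref{tangent}. If $\theta<\Phi$, the same holds because $m(\theta)\ge m(\Phi)\ge\oc$.
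\end{proof}

\section{Sharpness of the lower bound}\label{sec_sharp}

We next show that the constant in Theorem \ref{thm_main} cannot be lowered for any running cost.

\begin{theorem}\label{thm_sharp}
Fix $f$, $q$ and $C_U$ satisfying Assumption \ref{ass}, and let $0<\Lambda'<\Lambda(F)$. There are a Brownian motion with drift $X$ and a cost $C_D>-C_U$ for which $\oc>\Lambda'c^*$. If $f$ is convex, they can be chosen so that, in addition, $\Jd(x)>\Lambda'J(x)$ for some $x\le\hat a$.
\end{theorem}

For the rest of this section, fix $(\kappa,\gamma)$ with $\oc_B(\kappa,\gamma)>\Lambda'c_B(\kappa,\gamma)$. For $K>0$, let $C_D=K-C_U$, and let $X$ have Laplace exponent $(\kappa/K)\theta(\theta-\gamma)$. Then
\begin{equation}\label{Kphi}
K\phi(\theta)=\kappa(\theta-\gamma)-Kq/\theta .
\end{equation}
All limits below are taken as $K\downarrow0$.

\begin{lemma}\label{lem_lim}
We have $\limsup c^*\le c_B(\kappa,\gamma)$ and $\lim\oc=\oc_B(\kappa,\gamma)$.
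\end{lemma}

\begin{proof}
The roots $\Phi_-<0<\Phi$ of $\theta(\theta-\gamma)=Kq/\kappa$ satisfy $\Phi\downarrow\gamma^+$ and $\Phi_-\uparrow-\gamma^-$. We have $W(0)=0$ and, locally uniformly in $z\ge0$,
\[
\frac{W'(z)}K=\frac{\Phi e^{\Phi z}-\Phi_-e^{\Phi_-z}}{\kappa(\Phi-\Phi_-)}\longrightarrow\frac{e^{\gamma z}}\kappa .
\]
By Lemma \ref{lem_band}, $c^*\le\big(K+\int_a^bF(y)W'(b-y)\diff y\big)/W(b-a)$ for all $a<b$. The right side converges to the quotient in \eqref{cB}, which proves the first claim.

Any fixed $\theta>\gamma^+$ is eventually allowed in \eqref{cbar}. Since $m$ is nonincreasing, \eqref{Kphi} gives $\limsup\oc\le\oc_B$. In particular $\oc$ stays bounded. As $m(0+)=\infty$, there is then $\theta_0>0$ such that, for all small $K$, the infimum in \eqref{cbar} can be restricted to $\theta\ge\theta_0$. Hence $\oc\ge\oc_B-Kq/\theta_0$.
\end{proof}

To handle all deterministic schedules we use a subgradient inequality, of the kind that is standard in convex singular control; see, e.g., \cite{Bank}. We linearize around a stationary process. The expected marginal benefit of a downward push is then constant in time, and no schedule can exploit it.

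\begin{lemma}\label{lem_det}
If $f$ is convex, then $\liminf\Jd(x)\ge\oc_B(\kappa,\gamma)$ for every fixed $x\in\R$.
\end{lemma}

\begin{proof}
(i) The function $m$ is convex in $1/\theta$, hence continuous. By Remark \ref{rem_m}, the infimum in \eqref{cbarB} is attained at some $\theta>0$. Let $a=a_\theta$ and
\[
\Psi(\lambda):=\int_0^\infty e^{-\lambda y}F'(a+y)\diff y=\E[F(a+\ee_\lambda)]-F(a),\qquad\lambda>0 .
\]
Then $\Psi(\theta)=0$. Also $F(a)+\Psi(\lambda)\ge m(\lambda)$, with equality at $\theta$. So $\theta$ minimizes $\kappa\lambda+\Psi(\lambda)$ over positive $\lambda\ge\gamma$. With $\beta:=-\Psi'(\theta)$, this gives
\begin{equation}\label{foc}
\beta\le\kappa,\qquad\beta(\theta-\gamma)=\kappa(\theta-\gamma).
\end{equation}

(ii) Let $K$ be so small that $\theta_K:=\theta-Kq/(\kappa\theta)>0$. The Brownian motion $X_t-\phi(\theta)t$ has Laplace exponent $(\kappa/K)\lambda(\lambda-\theta_K)$, which equals $q$ at $\lambda=\theta$. (It does not matter here that $\phi(\theta)$ may be negative.) Let
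\[
Z_t=Z_0+(X_t-x)-\phi(\theta)t+R_t
\]
be this process reflected upwards at $a$, with regulator $R$. We take $Z_0$ independent of $X$ with the law of $a+\ee_{\theta_K}$, so that $Z$ is stationary. Define
\[
p(y):=\E\Big[\int_0^\infty qe^{-qt}F'(Z_t)\diff t\,\Big|\,Z_0=y\Big],\qquad y\ge a .
\]
The reflected path from $y$ exceeds the one from $a$ by an amount in $[0,y-a]$, and $F'$ is nondecreasing. Therefore
\begin{equation}\label{p}
0=\E[F'(a+\ee_\theta)]=p(a)\le p(y)\le\E[F'(y+\ee_\theta)] .
\end{equation}
By stationarity, $\overline p:=\E[p(Z_t)]=\E[F'(Z_0)]=\theta_K\Psi(\theta_K)$ for all $t$, and so
\begin{equation}\label{pbar}
\overline p/(qK)\longrightarrow\beta/\kappa .
\end{equation}

(iii) Let $V$ be nondecreasing, right-continuous and adapted to the filtration of $(Z_0,X)$, with $V_{0-}=0$ and $\E\int_{[0,\infty)}e^{-qt}\diff V_t<\infty$. Since $F'(Z)$ is bounded below, Fubini's theorem and optional projection give
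\begin{equation}\label{proj}
\E\int_0^\infty qe^{-qt}F'(Z_t)V_t\,\diff t=\E\int_{[0,\infty)}e^{-qt}p(Z_t)\diff V_t\in[0,\infty].
\end{equation}
This vanishes for $V=R$, because $R$ grows only when $Z=a$.

Now let $\pi=(U,D)$ be admissible, with $D$ deterministic and $J^\pi(x)<\infty$. By convexity,
\[
F(Y_t)\ge F(Z_t)+F'(Z_t)\big(x-Z_0+U_t-R_t-D_t+\phi(\theta)t\big).
\]
We integrate, apply \eqref{proj} to $U$, $R$, $D$ and $V_t=t$, and drop the nonnegative term coming from $U$. This yields
\[
J^\pi(x)\ge\E[F(Z_0)]+\E[(x-Z_0)p(Z_0)]+\frac{\phi(\theta)\overline p}q+(qK-\overline p)\int_{[0,\infty)}e^{-qt}\diff D_t .
\]
The first three terms do not depend on $\pi$. The first tends to $m(\theta)$. The square of the second is at most $\overline p\,\E[(x-Z_0)^2p(Z_0)]$, which tends to $0$ by \eqref{p}, \eqref{pbar} and polynomial growth. The third tends to $\beta(\theta-\gamma)=\kappa(\theta-\gamma)$, by \eqref{Kphi}, \eqref{pbar} and \eqref{foc}. The fourth is at least $-(\overline p/(qK)-1)^+J^\pi(x)$, and the coefficient tends to $0$ because $\beta\le\kappa$. Thus $(1+o(1))J^\pi(x)\ge\oc_B(\kappa,\gamma)-o(1)$, uniformly in $\pi$.
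\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sharp}]
By Lemma \ref{lem_lim}, $\oc>\Lambda'c^*$ for all small $K$. Since $\oc$ stays bounded, we can fix $x$ with $x\le\hat a\le a^*$ for all small $K$. If $f$ is convex, then $J(x)=c^*$, and Lemmas \ref{lem_lim} and \ref{lem_det} give $\Jd(x)>\Lambda'J(x)$ for all small $K$.
\end{proof}

\section{Examples}\label{sec_ex}

To compute $\Lambda(F)$, it is convenient to parametrize the Brownian problems by their optimal barriers.

\begin{lemma}\label{lem_param}
Let $a<\oa<b$ and $\gamma\in\R$ satisfy $\int_a^be^{-\gamma y}F'(y)\diff y=0$, and put
\[
\kappa:=\int_a^b(F(a)-F(y))e^{\gamma(b-y)}\diff y .
\]
Then $\kappa>0$, $\gamma\kappa=F(b)-F(a)$ and $c_B(\kappa,\gamma)=F(a)$. Every pair $(\kappa,\gamma)\in(0,\infty)\times\R$ arises in this way.
\end{lemma}

\begin{proof}
Define $G$ and $g_\gamma$ with $(a,F(a))$ in place of $(a^*,c^*)$. By \eqref{gprime}, $b=b_\gamma$ and $\kappa=\max g_\gamma>0$, and $g_\gamma'(b)=0$ gives the formula for $\gamma\kappa$. The proof of Lemma \ref{lem_band}, with $e^{\gamma z}\diff z$ in place of $W(\diff z)$, shows that every quotient in \eqref{cB} is at least $F(a)$. Equality holds at $(a,b)$.

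For the last claim fix $\gamma$, and set $a_\gamma:=-\infty$ if $\gamma\le0$. Each $a\in(a_\gamma,\oa)$ determines a unique $b$, and $b$ and $\kappa$ are continuous in $a$. As $a\uparrow\oa$, we have $b\downarrow\oa$ and $\kappa\to0$. As $a\downarrow a_\gamma$, we have $\kappa\to\infty$. For $\gamma\le0$ this follows from $\kappa\ge g_\gamma(\oa)$. For $\gamma>0$ it follows from $b\to\infty$ and $\gamma\kappa=F(b)-F(a)$.
\end{proof}

The constant $\Lambda(F)$ is unchanged when $F$ is translated or multiplied by a positive number. If $F$ is positively homogeneous, the ratio in \eqref{Lambda} is also unchanged when $(a,b,\gamma)$ is replaced by $(\lambda a,\lambda b,\gamma/\lambda)$, $\lambda>0$.

\subsection{Quadratic case}
Let $f(x)=\alpha x^2$ with $\alpha>0$. Then $\oa=-qC_U/(2\alpha)$, $F(x)=\alpha(x-\oa)^2$ and $m(\theta)=\alpha/\theta^2$. Write $L(\gamma):=\coth\gamma-1/\gamma$. Expressions at $\gamma=0$ are defined by continuity.

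\begin{proposition}\label{prop_quad}
For $f(x)=\alpha x^2$, the constant $\Lambda(F)$ equals
\begin{equation}\label{LQ}
\Lambda_Q:=\sup_{\gamma\in\R}\frac{3(2L(\gamma)/\gamma)^{2/3}-4L(\gamma)}{(1-L(\gamma))^2},
\end{equation}
and $2.28<12^{1/3}\le\Lambda_Q\le4/(4-12^{1/3})<2.34$.
\end{proposition}

\begin{proof}
We may take $F(x)=x^2$ and $b-a=2$. The condition in Lemma \ref{lem_param} says that the law on $[a,b]$ with density proportional to $e^{-\gamma y}$ has mean zero. With $L=L(\gamma)$, this gives $a=L-1$ and $b=L+1$. Hence $c_B=(1-L)^2$ and $\kappa=4L/\gamma$.

The minimum of $\kappa(\theta-\gamma)+\theta^{-2}$ over all $\theta>0$ is the numerator in \eqref{LQ}, and it is attained at $\theta=(2/\kappa)^{1/3}$. This point satisfies $\theta\ge\gamma$ exactly when $\gamma\le\gamma_0$, where $\gamma_0>0$ solves $2\gamma^2L(\gamma)=1$. For $\gamma\ge\gamma_0$ we have instead
\[
\frac{\oc_B}{c_B}=\frac1{\gamma^2(1-L)^2}=\Big(1-\frac{2\gamma}{e^{2\gamma}-1}\Big)^{-2}.
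\]
This is decreasing in $\gamma$ and dominates the quotient in \eqref{LQ}. So the range $\gamma>\gamma_0$ affects neither supremum, and $\Lambda(F)=\Lambda_Q$.

The value at $\gamma=0$ is $12^{1/3}$. Since $L(\gamma)/\gamma\le1/3$, the quotient in \eqref{LQ} is at most $4w-(4-12^{1/3})w^2$, where $w=1/(1-L)$. Maximizing over $w$ gives the upper bound.
\end{proof}

In this case the inclusion in \cite{BY} reads $0<\oa-a^*\le1/\Phi(q)$. Theorem \ref{thm_main} replaces it by
\[
\frac\Delta{1.53}\le\oa-a^*\le\Delta,\qquad\text{where}\quad\Delta:=\inf_{\theta\ge\Phi(q)}\Big(\frac K\alpha\,\frac{\psi(\theta)-q}\theta+\frac1{\theta^2}\Big)^{1/2}.
\]

\begin{remark}
Let $f(x)=\alpha^-(x^-)^2+\alpha^+(x^+)^2$ with $\alpha^\pm>0$, and let $\alpha_1\le\alpha_2$ be the two coefficients in order. Then $\alpha_1(x-\oa)^2\le F(x)\le\alpha_2(x-\oa)^2$ for every $C_U$. Since \eqref{cB} and \eqref{cbarB} are monotone in $F$ and $\kappa$, and jointly homogeneous in them, $\Lambda(F)\le(\alpha_2/\alpha_1)\Lambda_Q$.
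\end{remark}

\subsection{Linear case}
Let $f(x)=\alpha^-x^-+\alpha^+x^+$ with $-\alpha^+<qC_U<\alpha^-$. Then $F$ is a positive multiple of $x^-+rx^+$, where $r:=(\alpha^++qC_U)/(\alpha^--qC_U)$. Put $\ell:=\log(1+r)$ and
\[
\kappa_r(\gamma):=-\frac1{\gamma^2}\Big[\gamma+r\log\Big(1-\frac{e^\gamma-1}r\Big)\Big],\qquad\gamma<\ell .
\]

\begin{proposition}
For this cost, the constant $\Lambda(F)$ equals
\begin{equation}\label{LL}
\Lambda_L(r):=\sup_{\gamma<\ell}\Big\{2\sqrt{\ell\,\kappa_r(\gamma)}-\gamma\kappa_r(\gamma)\Big\},
\end{equation}
and $\sqrt{2(1+1/r)\log(1+r)}\le\Lambda_L(r)<\infty$.
\end{proposition}

\begin{proof}
We may take $F(x)=x^-+rx^+$ and $a=-1$. Then $m(\theta)=\ell/\theta$ and $c_B=1$. The condition in Lemma \ref{lem_param} is $e^{-\gamma b}=1-(e^\gamma-1)/r$ (and $b=1/r$ if $\gamma=0$). It can be solved exactly when $\gamma<\ell$, and then $\kappa=(rb-1)/\gamma=\kappa_r(\gamma)$.

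The expression in \eqref{LL} is the minimum of $\kappa(\theta-\gamma)+\ell/\theta$ over all $\theta>0$, attained at $\theta=\sqrt{\ell/\kappa}$. The function $\gamma^2\kappa_r(\gamma)$ increases from $0$ to $\infty$ on $(0,\ell)$. So the constraint $\theta\ge\gamma$ binds exactly on an interval $[\gamma_0,\ell)$, on which $\oc_B=\ell/\gamma$ is decreasing. As in Proposition \ref{prop_quad}, it follows that $\Lambda(F)=\Lambda_L(r)$.

The expression in \eqref{LL} is continuous. It tends to $1$ as $\gamma\to-\infty$ and to $-\infty$ as $\gamma\uparrow\ell$, so it is bounded above. The lower bound is its value at $\gamma=0$, where $\kappa_r=(1+1/r)/2$.
\end{proof}

Since $\Lambda_L(r)\to\infty$ as $r\to\infty$, Theorem \ref{thm_sharp} shows that no constant independent of the running cost is possible.

\subsection{Positive jumps}
The optimality of reflection does not rely on spectral negativity \cite{MO}, but our lower bound does. In the next statement $J$ and $\Jd$ are defined from \eqref{J} as before.

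\begin{proposition}
Let $f(x)=x^2$, $q=1$ and $C_U=0$. For every $M>0$ there are a cost $C_D>0$ and a Poisson process $X$ such that, for all $x\le0$, $\Jd(x)$ is positive and at least $MJ(x)$.
\end{proposition}

\begin{proof}
Take $K=C_D=1/(200M)$, and let $X$ have jumps of size $+1$ at a small rate $\lambda$. Moving to $0$ and cancelling each jump shows that $J(x)\le K\lambda$. It remains to prove that $\Jd(x)\ge MK\lambda=\lambda/200$.

Suppose that $D$ is deterministic and $J^\pi(x)<\lambda/200$. Then $D_1\le eM\lambda\le1/4$ for small $\lambda$. On the event that there is no jump in $[0,t]$, the variable $Y_t$ equals a constant $y(t)$, and $\int_0^{1/3}e^{-(1+\lambda)t}y(t)^2\diff t<\lambda/200$. So, for small $\lambda$, we have $y(t_0)\ge-1/4$ for some $t_0\le1/3$. The first jump falls in $(1/3,2/3]$ with probability at least $\lambda/4$, and on that event $Y\ge1/2$ throughout $[2/3,1]$. Hence $J^\pi(x)\ge\lambda/(48e)>\lambda/200$, a contradiction.
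\end{proof}

\section{Numerical Results}\label{sec_num}

Table \ref{tab} gives rounded numerical values of the one-variable suprema \eqref{LQ} and \eqref{LL}. They are not used in any proof. The Brownian motion has negative drift when $\gamma>0$. In these examples, the worst case thus has a downward drift for the quadratic cost and an upward drift for the linear costs. Driftless Brownian motion comes within three percent of it in each row.

\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\hline
running cost & ratio at $\gamma=0$ & maximizing $\gamma$ & $\Lambda(F)$\\
\hline
symmetric quadratic & $2.29$ & $0.3$ & $2.32$\\
linear, $r=1/4$ & $1.49$ & $-0.2$ & $1.51$\\
linear, $r=1$ & $1.67$ & $-0.7$ & $1.70$\\
linear, $r=4$ & $2.01$ & $-0.8$ & $2.05$\\
\hline
\end{tabular}
\medskip
\caption{The sharp constant in Theorem \ref{thm_main}.}\label{tab}
\end{table}

\end{document}
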